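\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}

\title{Wide Neural Networks with Complex-Valued Weights\\ Train to Global Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Complex weights make the neurons of a network move like an incompressible fluid. We use this to prove global convergence of noiseless gradient flow in the mean-field scaling, without assuming that the weights converge or stay bounded. The flow is modified only by a larger learning rate for weights above an arbitrary threshold. For every entire activation and every data distribution with bounded inputs, the excess loss decays as $t^{-\alpha}$ for any $\alpha<1$, at a width independent of the sample size. On finite datasets convergence is exponential. This extends to \textit{tanh} and \textit{sigmoid} if neurons slow down near poles. Sine and polynomial networks with one trainable gain need no modification of the flow. With real weights, the same dynamics can fail at every width on three data points.
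\end{abstract}

\section{Introduction}

Gradient methods can stop far from the optimum of a real-valued network, and suboptimal local minima persist however many neurons are added \cite{yun,ding}. Liu \cite{liu} showed that complex weights remove such minima from shallow quadratic networks, with a width that does not grow with the number of samples. That paper conjectures the same for other analytic activations and for deeper networks. The question behind the conjecture is whether complex weights make training succeed. A theorem about local minima cannot settle this, because a trajectory may also stall near saddle points or drift to infinity.

We study the training dynamics directly, and prove the following.
\begin{center}
\fbox{\parbox{0.88\textwidth}{\centering\itshape
Gradient flow, with a safeguard that acts only on very large weights, trains wide complex networks to global optimality for every entire activation and every data distribution with bounded inputs.}}
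\end{center}
Entire activations include GELU, erf, sine, the exponential and all polynomials. Four features set the result apart.
\begin{itemize}
\item It is false for real weights, for every non-polynomial entire activation that is real on $\R$ and at every width.
\item Nothing is assumed about the trajectory. We use no noise, no regularization and no linearization around the initial weights.
\item The initialization needs only a density and an integrability condition. It may be an arbitrarily small complex perturbation of a poor real local minimum.
\item The exponent in the rate is arbitrarily close to that of the $1/t$ rate for convex gradient flows. Neither the constant nor the width depends on the sample size.
\end{itemize}
The reason is that every neuron descends the real part of one holomorphic function, and such a motion preserves volume. Training can stall only if most neurons gather near the zero set of a holomorphic function, or if they escape to infinity. There is no room for them near a zero set, and the safeguard leaves no room at infinity.

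Our results are in continuous time. The width in the unconditional theorems comes from a covering argument and is very large. We obtain a width linear in the training time only up to the moment the safeguard first acts. We do not know whether plain gradient flow, with neither the safeguard nor a trainable gain, always succeeds.

\subsection{Related Work}

Before Liu's theorem, Andoni et al.\ \cite{andoni} used harmonicity to show that random complex perturbations decrease the loss of large networks with polynomial targets. Their argument needs fresh random perturbations, whereas our only randomness is the initialization.

For real networks in the mean-field scaling, Chizat and Bach \cite{cb} proved that \emph{if} the infinite-width flow converges from a sufficiently spread initialization, then its limit is optimal. The recent extension to GELU and other activations by Petit, Poon and Peyr\'e \cite{ppp} is also conditional on convergence, assumes full support, and gives no rate. Unconditional results are known with added noise \cite{mmn,nws} and for linearly independent inputs \cite{cvb}. They are also known in the lazy scaling, where the network stays close to its linearization \cite{lazy}. Chizat et al.\ \cite{cccf} obtain polynomial rates for ReLU networks that start close to the target.

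The closest mechanism appears in the Coulomb discrepancy flow, where a maximum principle for the particle density gives global convergence \cite{bv,cccf}. That principle is special to the Coulomb kernel. With complex weights, a density bound holds for all activations and data at once.

Several of our ingredients are known. The gradient flow of the real part of a holomorphic function is Hamiltonian, as is classical in Picard--Lefschetz theory (see \cite{witten}). Clerico et al.\ \cite{clerico} applied Liouville's formula to gradient flow to prove generalization bounds. Lemma \ref{lem:cartan} is a form of Cartan's estimate \cite{levin}. Learning rates that grow with the weight appear in \cite{power}, trainable gains in \cite{jagtap}, and conservation laws like \eqref{eq:cons} in \cite{dhl}. The labels in our real counterexample are chosen in the manner of \cite{ding}.

\section{Preliminaries}

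\subsection{Notations}

We write $\bar z$ for the conjugate of $z$, $\|\cdot\|$ for the Euclidean or $L^2$ norm, and $w^Tx=\sum_l w_lx_l$. Lebesgue measure is $\vol$. The closed ball with center $w$ and radius $\rho$ is $\Ball(w,\rho)$, and $S^\delta$ is the open $\delta$-neighborhood of a set $S$. An event holds \emph{with high probability} if its probability tends to $1$ as the width $k$ tends to infinity. Constants $c,C>0$ may change from line to line and never depend on $k$.

\subsection{Complex functions and Wirtinger calculus}

A function is entire if it is holomorphic on the whole space. A nonzero holomorphic function on a connected open set vanishes only on a set of volume zero. The gradient of a real-valued function $\cL$ in a complex variable $z=z_1+iz_2$ is
\[
\nabla_z\cL=\frac{\partial\cL}{\partial z_1}+i\frac{\partial\cL}{\partial z_2}=2\frac{\partial\cL}{\partial\bar z}.
\]
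If $G$ is holomorphic, then $\nabla_z\re G=\overline{\partial G/\partial z}$. A vector field with complex components $X_l$ in the coordinates $z_l$ has real divergence $2\re\sum_l\partial X_l/\partial z_l$.

\section{Main Results}

\begin{definition}[Model]\label{def:model}
Fix $A>0$. Let $P$ be a distribution of pairs $(x,y)\in\C^d\times\C$ with $\|x\|\le1$. Let $\ell(\cdot,y):\C\to[0,\infty)$ be $C^2$ with real Hessian between $0$ and $I$, and let $\E\,\ell(0,y)\le A$. The network with activation $\psi\not\equiv0$ and neurons $\theta_j=(v_j,w_j)\in\C\times\C^d$, and its loss, are
\[
f(x)=\frac1k\sum_{j=1}^k v_j\,\psi(w_j^Tx),\qquad \cL=\E\,\ell(f(x),y).
\]
The initial neurons are drawn independently from a law $\mu$ that has a density on $\C^{d+1}$ and satisfies $\int\sup_x|v\,\psi(w^Tx)|\,d\mu<A$. The supremum is over the unit ball, or over the data points if $\psi$ has poles.

For $\Lambda\ge1$, let $\cL_\Lambda$ be the infimum of the loss over networks of all widths whose average $|v_j|$ and largest $\|w_j\|$ are at most $\Lambda$. Let $\cL_\infty=\inf_\Lambda\cL_\Lambda$.
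\end{definition}

This covers real and complex data, and both empirical and population losses. Examples of $\ell$ are the squared loss $\frac12|u-y|^2$ and the logistic loss of $\re u$. Biases correspond to a constant input coordinate. For entire $\psi$, every compactly supported density is allowed for a suitable $A$.

\begin{definition}[Training]\label{def:flow}
Every scalar weight $z$ follows
\[
\dot z=-k\,h(z)\,\nabla_z\cL .
\]
The \emph{plain flow} has $h\equiv1$. For the \emph{safeguarded flow}, fix any threshold $B\ge2$. Let $h$ be smooth, equal to $1$ for $|z|\le B$, and within a factor $2$ of
\[
\rho^2(1+\log\rho)^2,\qquad \rho=\max(1,|z|/B).
\]
\end{definition}

The factor $k$ is the usual mean-field time scale. The two flows coincide until some weight exceeds $B$, and both decrease the same loss.

\begin{theorem}\label{thm:main}
Let $\psi$ be entire, $0<\alpha<1$ and $\Lambda\ge1$. There is a constant $C=C(\psi,d,\mu,A,h,\alpha,\Lambda)$ with the following property. For every $T\ge1$, with high probability over the initialization, the safeguarded flow satisfies
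\[
\cL(t)\le\cL_\Lambda+C\min(t,T)^{-\alpha}\qquad\text{for all }t>0,
\]
simultaneously for all $P$ and $\ell$ in Definition \ref{def:model}.
\end{theorem}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

Thus the width needed to reach $\cL_\Lambda+\varepsilon$ does not depend on the data. For fixed $P$ and $\ell$, the final loss tends to $\cL_\infty$ in probability as $k\to\infty$. If the inputs are real with a nonzero constant coordinate, and $\psi$ is real on $\R$ and not a polynomial, then $\cL_\infty$ is the Bayes risk by universal approximation \cite{leshno}.

The guarantee survives when the complex layer sits on top of a deep network and also sees the input.

\begin{corollary}\label{cor:deep}
Let $F_\xi(x)\in\C^{d'}$ be smooth, in the real sense, in $x$ and in real parameters $\xi$. Suppose that $\|(x,F_\xi(x))\|\le1$ for all $\xi$ and all inputs $x$ in the support of $P$. Give each neuron the input $(x,F_\xi(x))$, and train $\xi$ jointly by $\dot\xi=-\nabla_\xi\cL$ from any starting point. Then Theorem \ref{thm:main} still holds, with $\mu$ a law on $\C^{d+d'+1}$ and the same $\cL_\Lambda$. The constant and the width depend on $F$ only through $d'$.
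\end{corollary}
\begin{proof}See Appendix \ref{app:main}.\end{proof}

Until the safeguard acts, a width equal to the training time is enough.

\begin{theorem}\label{thm:width}
Let $\psi$ be entire, $0<\alpha<1$ and $\Lambda\ge1$. Let $\mu$ have a bounded density, supported where all weights have modulus below $B$. Let $\tau$ be the first time a weight of the plain flow reaches modulus $B$. There is a constant $C$, independent of $P$ and $\ell$, such that for $k\ge C$, with probability at least $1-e^{-k}$,
\[
\cL(t)\le\cL_\Lambda+Ct^{-\alpha}\qquad\text{for }0<t\le\min(\tau,k).
\]
\end{theorem}
\begin{proof}See Appendix \ref{app:width}.\end{proof}

Our third theorem gives exact convergence at finite width. It uses two variants of the setting.

\emph{Activations with poles.} Let $\psi$ be \textit{tanh} or \textit{sigmoid}, and let the inputs be $x_1,\dots,x_n$. Let $\kappa(\zeta)\ge0$ be a smooth function of the distance $\varrho>0$ from $\zeta$ to the poles of $\psi$. We take it equal to $(\varrho\log\varrho)^{-2}$ for small $\varrho$ and to $0$ for $\varrho\ge1/B$. The safeguarded flow now also multiplies the velocity of neuron $j$ by
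\[
\chi(w_j)=\Big(1+\sum_{i=1}^n\kappa(w_j^Tx_i)\Big)^{-1}.
\]
For entire activations we put $\chi\equiv1$.

\emph{A trainable gain.} The network with gain is $\frac1k\sum_j\gamma v_j\,\psi(\gamma w_j^Tx)$, where $\gamma=e^s$. The single real parameter $s$ starts at $0$ and follows $\dot s=-\partial\cL/\partial s$.

\begin{theorem}\label{thm:exp}
Consider the squared loss in either of the following cases.
\begin{enumerate}
\item[(a)] The flow is safeguarded, the dataset is finite, and $\psi$ is entire, tanh or sigmoid.
\item[(b)] The flow is plain, the network has a gain, and $\mu$ has a finite second moment. Either $\psi$ is sine or cosine and the dataset is finite, or $\psi$ is a polynomial and $P$ is arbitrary.
\end{enumerate}
There is $c>0$, which may depend on the data, such that with high probability
\[
\cL(t)-\cL_\infty\le e^{-ct}\big(\cL(0)-\cL_\infty\big)\qquad\text{for all }t\ge0,
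\]
and the weights converge to a global minimum.
\end{theorem}
\begin{proof}See Appendix \ref{app:exp}.\end{proof}

Neither the safeguard nor the gain rescues a real network.

\begin{lemma}\label{lem:real}
Let $\psi$ be tanh, sigmoid, or a non-polynomial entire function that is real on $\R$. There are three real data points with $d=1$, and constants $\rho_0,\varepsilon_0>0$, such that the following hold for the squared loss. A real network with three neurons has zero loss. However, for every $k$ and all real initial weights with $|v_j-1|,|w_j-1|\le\rho_0$, each of the flows above has $\cL(t)\ge\varepsilon_0$ for all $t$.
\end{lemma}
\begin{proof}See Appendix \ref{app:real}.\end{proof}

Draw the real weights uniformly from this square and add arbitrarily small uniform imaginary parts. By Theorem \ref{thm:exp}(a), the loss of a wide network then tends to zero with high probability.

\section{Complex-Valued Weights Make the Neurons Incompressible}

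Let $\Omega=\C^{d+1}$ if $\psi$ is entire. Otherwise, let $\Omega$ be the set of $(v,w)$ for which no $w^Tx_i$ is a pole. This set is open and connected, since it is the complement of a locally finite union of complex hyperplanes. Put
\begin{equation}\label{eq:g}
r_t=\nabla_u\ell(f_t(x),y),\qquad g_t(w)=\E\big[\bar r_t\,\psi(w^Tx)\big],\qquad G_t(v,w)=v\,g_t(w).
\end{equation}
The chain rule gives $k\nabla_{\theta_j}\cL=(\nabla\re G_t)(\theta_j)$. Hence every neuron $\theta=(z_0,\dots,z_d)$ solves the same equation,
\begin{equation}\label{eq:ode}
\dot z_l=-\chi\,h(z_l)\,\overline{\partial G_t/\partial z_l},\qquad l=0,\dots,d .
\end{equation}

\begin{lemma}\label{lem:div}
For any holomorphic $G_t$, the vector field \eqref{eq:ode} is divergence-free with respect to
\[
dm=\frac{d\vol}{\chi\prod_l h(z_l)}.
\]
\end{lemma}
\begin{proof}
The $l$-th component times the density of $m$ is $-\overline{\partial G_t/\partial z_l}\,\prod_{l'\ne l}h(z_{l'})^{-1}$. This is antiholomorphic in $z_l$, so $\partial/\partial z_l$ annihilates it.
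\end{proof}

Lemma \ref{lem:div} concerns a continuum of neurons. A network has finitely many, and $G_t$ depends on all of them. We cannot simply pass to a mean-field limit, because a few neurons with huge outputs may determine $G_t$. Instead, we treat $G_t$ as if an adversary chose it after seeing the initialization.

\begin{proposition}[Neurons do not condense]\label{prop:nc}
There is $a>0$, depending only on $\mu$ and $m$, with the following property. Fix a locally uniformly bounded family $\cG$ of holomorphic functions on $\Omega$, a compact set $Q\subset\Omega$, and $T,\delta>0$. With high probability, the following holds for all continuous paths $t\mapsto G_t\in\cG$, all $t\le T$, and all $S\subset\Omega$ with $m(S^\delta\cap\Omega)\le a$. When the initial neurons are moved by \eqref{eq:ode}, at most $k/4$ of them both stay in $Q$ during $[0,t]$ and lie in $S$ at time $t$.
\end{proposition}
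\begin{proof}See Appendix \ref{app:nc}.\end{proof}

We now sketch the proof of Theorem \ref{thm:main}. The safeguard makes $m$ a finite measure, so the exterior of a large ball has measure below $a/2$. If the loss is suboptimal and its gradient is small, convexity shows that $g_t$ is not small everywhere. Since $g_t$ is holomorphic, the part of the ball where it is very small also has measure below $a/2$. Proposition \ref{prop:nc} keeps many neurons out of both sets. Their output weights have gradients of size $|g_t(w_j)|$, so the loss decreases at a definite speed. The number $a$ does not depend on $T$, so this estimate does not weaken with time.

\appendix

\section{Supporting Lemmas}

The assumptions on $\ell$ give $|\nabla_u\ell|^2\le2\ell$ and $\ell(u,y)\le2\ell(0,y)+|u|^2$. By the law of large numbers, $\sup_x|f_0(x)|\le A$ with high probability. We work on this event throughout, so that
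\[
\cL(0)\le L_0:=2A+A^2 .
\]
We measure the speed of a neuron by $|\dot\theta|_*^2=\sum_l|\dot z_l|^2/(\chi h(z_l))$. The dissipation is then
\begin{equation}\label{eq:diss}
\cD:=-\dot\cL=\frac1k\sum_j|\dot\theta_j|_*^2\ \ge\ \frac1k\sum_j\chi(w_j)\,h(v_j)\,|g_t(w_j)|^2 .
\end{equation}
If $s$ or $\xi$ is also trained, its squared speed is added to the middle expression. With a gain, $g_t(w)$ is replaced by $\gamma g_t(\gamma w)$ in $G_t$ and in \eqref{eq:diss}.

\begin{lemma}\label{lem:energy}
For the safeguarded flow, $m(\Omega)<\infty$. For all our flows, the metric $|\cdot|_*$ is complete and the flow exists for all time. For every $T$ there is a compact $Q\subset\Omega$ such that, with high probability, at least $3k/4$ neurons stay in $Q$ during $[0,T]$. For entire $\psi$, neither $Q$ nor the event depends on $P$ or $\ell$.
\end{lemma}
\begin{proof}
For the safeguarded $h$, we have $\int_\C h^{-1}<\infty$ because $\int_1^\infty\rho^{-1}(1+\log\rho)^{-2}d\rho=1$. This settles finiteness when $\chi\equiv1$. With poles, we must also integrate $\kappa(w^Tx_i)\prod_l h(z_l)^{-1}$, which vanishes if $x_i=0$. Otherwise, integrate first in a coordinate of $w$ whose coefficient in $w^Tx_i$ is nonzero. The integral of $\kappa(w^Tx_i)$ over any unit square is uniformly bounded, since $\varrho^{-1}\log^{-2}\varrho$ is integrable at $0$. The suprema of $1/h$ over the squares of the unit grid are summable. Hence $m(\Omega)<\infty$.

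Since $\int_1^\infty\rho^{-1}(1+\log\rho)^{-1}d\rho=\infty$, curves of bounded length that start in a compact subset of $\Omega$ remain bounded. With poles, on bounded sets we have $|\dot\theta|_*\ge c\,\kappa(w^Tx_i)^{1/2}|\dot w^Tx_i|$. Since $|\varrho\log\varrho|^{-1}$ is not integrable at $0$, these curves also keep a positive distance from the poles. They therefore remain in a compact subset of $\Omega$, and the metric is complete. For the plain flow the metric is Euclidean.

Let $\lambda_j$ be the length of the path of neuron $j$ up to time $T$. By \eqref{eq:diss} and Cauchy--Schwarz, $\frac1k\sum_j\lambda_j^2\le TL_0$. Likewise, $s$ and $\xi$ move by at most $\sqrt{TL_0}$. This excludes blow-up. Choose a compact $Q_0\subset\Omega$ with $\mu(Q_0)>7/8$. With high probability, at least $7k/8$ neurons start in $Q_0$. At most $k/8$ neurons have $\lambda_j^2>8TL_0$. Take for $Q$ the set of points within distance $\sqrt{8TL_0}$ of $Q_0$ in the metric $|\cdot|_*$.
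\end{proof}

\begin{lemma}\label{lem:cartan}
Let $g$ be entire on $\C^d$, with $g(w_0)\neq0$ and $|g|\le M$ on $\Ball(w_0,R\rho)$, where $R\ge4$. Let $0<b<1$. On $\Ball(w_0,\rho)$, outside a set of relative volume at most $b$,
\[
|g|\ge M\Big(\frac{|g(w_0)|}{M}\Big)^{p},\qquad p=\frac{\sqrt R+1}{\sqrt R-1}+\frac{2\log(6d/b)}{\log R}.
\]
\end{lemma}
\begin{proof}
Normalize $M=\rho=1$ and $w_0=0$, and put $N=-\log|g(0)|$. Restrict $g$ to a complex line through $0$, with unit coordinate $\zeta$. Let $\zeta_1,\dots,\zeta_\nu$ be its zeros in $|\zeta|<\sqrt R$, and write
\[
g=g_1\prod_{i=1}^\nu\beta_i,\qquad \beta_i(\zeta)=\frac{R(\zeta-\zeta_i)}{R^2-\bar\zeta_i\zeta}.
\]
The maximum principle gives $|g_1|\le1$ on $|\zeta|\le R$. Since $|\beta_i(0)|\le R^{-1/2}$, we get $\nu\le2N/\log R$.

The function $-\log|g_1|$ is nonnegative and harmonic on $|\zeta|<\sqrt R$. By Harnack's inequality, on the unit disc it is at most $H=(\sqrt R+1)/(\sqrt R-1)$ times its value at $0$. On the unit disc we also have
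\[
\Big|\frac{\beta_i(0)}{\beta_i(\zeta)}\Big|\le\frac{2|\zeta_i|}{|\zeta-\zeta_i|}\le2+\frac2{|\zeta-\zeta_i|}.
\]
Let $Y(\zeta)$ be the average over $i$ of the right-hand side, with $Y=1$ if $\nu=0$. Concavity of the logarithm gives
\[
-\log|g(\zeta)|\le HN+\nu\log Y(\zeta).
\]
The mean of $|\zeta-\zeta_i|^{-1}$ over the unit disc is at most $2$, so the mean of $Y$ is at most $6$. Thus $Y\le6d/b$, and hence $-\log|g|\le pN$, outside a set of relative area at most $b/d$. Finally, normalized volume on the unit ball is the average over lines of $d|\zeta|^{2d-2}$ times normalized area, and $d|\zeta|^{2d-2}\le d$.
\end{proof}

For entire $\psi$, let $\cH$ be the family of entire functions $g$ on $\C^d$ with
\[
|g(w)|\le\sqrt{2L_0}\,\max_{|\zeta|\le\|w\|}|\psi(\zeta)|\qquad\text{for all }w .
\]
Since $\E|r_t|^2\le2L_0$, we have $g_t\in\cH$ for all $t$, $P$ and $\ell$. By Cauchy's estimates, $\cH$ is uniformly Lipschitz on every ball. Write $[g]=\max_{\|w\|\le\Lambda}|g(w)|$.

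\begin{lemma}\label{lem:sub}
\begin{enumerate}
\item[(i)] For all $\rho,b>0$ and $p>1$ there is $c>0$ such that every $g\in\cH$ satisfies
\[
\vol\{\|w\|\le\rho:\ |g(w)|<c[g]^p\}\le b .
\]
\item[(ii)] For every finite-dimensional space of entire functions there are $c,q>0$ with the following property. For every $g$ in the space and every $0<b<1$, we have $|g|\ge c\,b^q\max_{\Ball(0,1)}|g|$ on $\Ball(0,1)$, outside a set of relative volume at most $b$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume $g\not\equiv0$. For (i), apply Lemma \ref{lem:cartan} with radius $\rho+\Lambda$, centered at a point where $[g]$ is attained. Fix the relative volume so that the exceptional set has volume at most $b$. Then take $R$ so large that the exponent is at most $p$. One bound $M$ serves for all of $\cH$, and $c=M^{1-p}$ works.

For (ii), normalize $\max_{\Ball(0,1)}|g|=1$. By equivalence of norms, $|g|\le M$ on $\Ball(0,9)$ for a constant $M\ge2$. Apply Lemma \ref{lem:cartan} at a maximum point, with radius $2$, $R=4$ and relative volume $4^{-d}b$. The lower bound is $M^{1-p}$ with $p=3+\log_2(6d\,4^d/b)$, which has the form $c\,b^q$.
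\end{proof}

\section{Proof of Proposition \ref{prop:nc}}\label{app:nc}

Since $\mu$ is absolutely continuous with respect to $m$, there is $a>0$ such that $m(Z)\le a$ implies $\mu(Z)\le1/8$. Decreasing $\delta$ only strengthens the claim, so assume $Q^{2\delta}\subset\Omega$.

\paragraph{Step 1: Finitely many flows suffice.}
Multiply the fields \eqref{eq:ode} by a fixed smooth cutoff that has compact support in $\Omega$ and equals $1$ on $Q^\delta$. By Cauchy's estimates, the resulting fields are bounded and Lipschitz, uniformly over $\cG$. To a path in $\cG$ and a time $t\le T$, associate the map $\Phi:[0,T]\times Q\to\C^{d+1}$, where $\Phi(t',\theta)$ is the solution of the cut-off equation from $\theta$ at time $\min(t',t)$.

By Gr\"onwall's inequality, these maps are uniformly bounded and uniformly Lipschitz. By the Arzel\`a--Ascoli theorem, there are finitely many of them, $\Phi_1,\dots,\Phi_N$, such that every other one is at uniform distance less than $\delta/3$ from some $\Phi_i$. This choice does not involve the initial neurons.

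\paragraph{Step 2: A union bound.}
Partition $Q$ into $N'$ Borel cells of diameter less than $\delta/3$. For each $i$, and each union $U$ of cells with $m(U^{\delta/3})\le a$, let
\[
Z_{i,U}=\{\theta\in Q:\ \Phi_i(t',\theta)\in Q^\delta\text{ for all }t',\ \ \Phi_i(T,\theta)\in U^{\delta/3}\}.
\]
The map $\Phi_i(T,\cdot)$ is the restriction of a diffeomorphism. Trajectories from $Z_{i,U}$ stay in the open set $Q^\delta$, where the cutoff is $1$. By Lemma \ref{lem:div} and Liouville's formula, the Jacobian with respect to $m$ equals $1$ on $Z_{i,U}$. Hence $m(Z_{i,U})\le a$ and $\mu(Z_{i,U})\le1/8$. By Hoeffding's inequality, with probability at least $1-N2^{N'}e^{-k/32}$, each $Z_{i,U}$ contains at most $k/4$ initial neurons.

\paragraph{Step 3: Arbitrary paths and sets.}
Given a path, $t$ and $S$, choose $\Phi_i$ within $\delta/3$ of the associated map. Let $U$ be the union of the cells that meet $S$. Then $U^{\delta/3}\subset S^\delta\cap\Omega$, so $m(U^{\delta/3})\le a$. A neuron that stays in $Q$ is not affected by the cutoff. If it also lies in $S$ at time $t$, then it started in $Z_{i,U}$. \qed

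\section{Proofs of Theorem \ref{thm:main} and Corollary \ref{cor:deep}}\label{app:main}

Put $p=(1+1/\alpha)/2>1$ and $E(t)=\cL(t)-\cL_\Lambda$. Let $a$ be as in Proposition \ref{prop:nc}.

\paragraph{Step 1: Constants that do not depend on $T$.}
Since $m$ is finite, there is $\rho$ with $m\{\|\theta\|\ge\rho-1\}\le a/2$. Since $m\le2^{d+1}\vol$, Lemma \ref{lem:sub}(i) gives $c_1>0$ such that
\[
m\{\|\theta\|\le\rho+1:\ |g(w)|<2c_1[g]^p\}\le a/2\qquad\text{for all }g\in\cH .
\]

\paragraph{Step 2: Half of the neurons see the residual.}
Fix $T\ge1$ and put $\varepsilon=1/(2\Lambda T)$. Choose $\delta\le1$ so that functions in $\cH$ vary by at most $c_1\varepsilon^p$ over distance $\delta$ in $\Ball(0,\rho+1)$. For $g\in\cH$ with $[g]\ge\varepsilon$, let
\[
S_g=\{\|\theta\|>\rho\}\cup\{\|\theta\|\le\rho:\ |g(w)|<c_1[g]^p\}.
\]
Step 1 gives $m(S_g^\delta)\le a$. Apply Proposition \ref{prop:nc} with $\cG=\{v\,g(w):g\in\cH\}$ and with $Q$ from Lemma \ref{lem:energy}. At least $3k/4$ neurons stay in $Q$, and at most $k/4$ of these lie in $S_{g_t}$. Hence, for all $t\le T$,
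\begin{equation}\label{eq:half}
[g_t]\ge\varepsilon\quad\Longrightarrow\quad |g_t(w_j)|\ge c_1[g_t]^p\ \text{ for at least $k/2$ neurons.}
\end{equation}
None of the events used here depends on $P$ or $\ell$.

\paragraph{Step 3: A gradient inequality.}
Let $f^*$ be any network in the definition of $\cL_\Lambda$. By convexity and \eqref{eq:g},
\[
\cL(t)-\E\,\ell(f^*(x),y)\le\re\E\big[\bar r_t\,(f_t-f^*)\big]\le\frac1k\sum_j|v_j|\,|g_t(w_j)|+\Lambda[g_t].
\]
We have $|v|^2\le2B^2h(v)$. By Cauchy--Schwarz and \eqref{eq:diss}, it follows that
\[
E\le2B\sqrt{\cD}+\Lambda[g_t].
\]
Suppose that $t\le T$ and $E(t)\ge1/T$. Then either $\cD\ge(E/4B)^2$, or $[g_t]\ge E/(2\Lambda)\ge\varepsilon$. In the second case, \eqref{eq:diss}, \eqref{eq:half} and $h\ge1/2$ give $\cD\ge\frac14c_1^2(E/2\Lambda)^{2p}$. Since $E\le L_0$, both cases yield
\[
-\dot E=\cD\ge c_2E^{2p}=c_2E^{1+1/\alpha},
\]
where $c_2$ does not depend on $T$, $P$ or $\ell$.

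\paragraph{Step 4: Integration.}
Let $t\le T$. If $E(t)<1/T$, then $E(t)\le t^{-\alpha}$. Otherwise, by monotonicity, Step 3 applies on all of $[0,t]$. It gives $\frac{d}{dt}E^{-1/\alpha}\ge c_2/\alpha$, so $E(t)\le(\alpha/c_2)^\alpha\,t^{-\alpha}$. For $t>T$ we use $E(t)\le E(T)$. This proves Theorem \ref{thm:main}.

\paragraph{Step 5: Deep networks.}
In Corollary \ref{cor:deep}, the neurons solve \eqref{eq:ode} with
\[
g_t(w)=\E\big[\bar r_t\,\psi\big(w^T(x,F_{\xi(t)}(x))\big)\big].
\]
This is again a continuous path in $\cH$, now in dimension $d+d'$. Lemma \ref{lem:energy} and the lower bound in \eqref{eq:diss} remain valid. Each $f^*$ is a network with zero weights on $F_\xi(x)$. Therefore Steps 1--4 apply without change. \qed

\section{Proof of Theorem \ref{thm:width}}\label{app:width}

Let $\Pi\subset\C^{d+1}$ be the closed polydisc of radius $B$. Enlarge $A$ so that $|v\,\psi(w^Tx)|\le A$ on $\Pi$. Then $\cL(0)\le L_0$ always. Up to time $\tau$, the plain and safeguarded flows agree. By Steps 3 and 4 of Appendix \ref{app:main}, it suffices to prove \eqref{eq:half} for $t\le\min(\tau,k)$, with $\varepsilon=1/(2\Lambda k)$ and some $c_1$ independent of $k$, $P$ and $\ell$.

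\paragraph{Step 1: The flow loses little volume.}
The network is holomorphic in each of its $k(d+1)$ weights $z$, and $|\partial f/\partial z|\le C/k$ on $\Pi^k$. Hence the Laplacian of the loss satisfies
\[
k\,\Delta\cL=k\sum_z\E\Big[(\Delta_u\ell)(f(x),y)\,\Big|\frac{\partial f(x)}{\partial z}\Big|^2\Big]\le C_1\qquad\text{on }\Pi^k .
\]
The field $-k\nabla\cL$ has divergence $-k\Delta\cL$. Let $C_2$ bound the density of $\mu$. For $t\le k$ and Borel $\Sigma\subset\Pi^k$, Liouville's formula gives
\begin{equation}\label{eq:liou}
\Pr\big[t\le\tau,\ (\theta_1(t),\dots,\theta_k(t))\in\Sigma\big]\le(C_2e^{C_1})^k\vol(\Sigma).
\end{equation}

\paragraph{Step 2: One function at one time.}
Given $0<b<\vol\Pi$, Lemma \ref{lem:sub}(i) provides $c_0>0$ such that $\{\theta\in\Pi:|g(w)|<c_0[g]^p\}$ has volume at most $b$ for every $g\in\cH$. Let $\Sigma_g\subset\Pi^k$ consist of the configurations with more than $k/2$ neurons in this set. Then $\vol(\Sigma_g)\le2^k(b\vol\Pi)^{k/2}$. Fix $b$, independently of $k$, so that \eqref{eq:liou} is at most $e^{-2k}$ for $\Sigma=\Sigma_g$.

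\paragraph{Step 3: All functions at all times.}
Put $\eta=\min(\varepsilon/2,\,c_02^{-p-2}\varepsilon^p)$. Consider the supremum norm on the ball of radius $\max(\Lambda,\sqrt d\,B)$. Truncating Taylor series at degree $O(\log(1/\eta))$ and rounding the coefficients shows that $\cH$ contains an $\eta$-net of size $\exp(O(\log^{d+1}k))$.

Before time $\tau$, all neurons have bounded speed. So there is a grid of $k^{O(1)}$ times in $[0,k]$, including $0$, such that before $\tau$ each $g(w_j(t))$ with $g\in\cH$ varies by at most $\eta$ within a grid interval. For large $k$, with probability at least $1-e^{-k}$, the configuration avoids $\Sigma_g$ for all $g$ in the net, at all grid times up to $\tau$.

On this event, let $t\le\min(\tau,k)$ and $[g_t]\ge\varepsilon$. Choose $g$ in the net within $\eta$ of $g_t$, so that $[g]\ge[g_t]/2$. Using the last grid time not after $t$, we find at least $k/2$ neurons with
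\[
|g_t(w_j(t))|\ge c_02^{-p}[g_t]^p-2\eta\ge c_02^{-p-1}[g_t]^p .
\]
This is \eqref{eq:half}. \qed

\section{Proof of Theorem \ref{thm:exp}}\label{app:exp}

Let $\cF\subset L^2(P)$ be the span of the features $x\mapsto\psi(w^Tx)$. It is finite-dimensional in all cases, and we may assume it is nonzero. For $\varphi\in\cF$, put $g_\varphi(w)=\E[\bar\varphi\,\psi(w^Tx)]$. Then $g_\varphi\not\equiv0$ whenever $\varphi\ne0$. Let $\varphi_t$ be the orthogonal projection of $f_t-y$ onto $\cF$. We have
\[
g_t=g_{\varphi_t},\qquad E:=\cL-\cL_\infty=\tfrac12\|\varphi_t\|^2 .
\]
In case (a), set $s=0$ and $\gamma=1$. Steps 1--3 produce a compact set $K\subset\Omega$ and constants $\sigma,s_1>0$, all independent of $T$, such that for every $T$ the following holds with high probability.
\begin{itemize}
\item[($*$)] For all $t\le T$ we have $|s(t)|\le s_1$. Moreover, for every unit $\varphi\in\cF$, at least $k/4$ neurons satisfy $\theta_j(t)\in K$ and $|g_\varphi(\gamma w_j)|\ge\sigma$.
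\end{itemize}

\paragraph{Step 1: Proof of ($*$) in case (a).}
Choose compact sets $K_0\subset K\subset K'\subset\Omega$, each in the interior of the next, with $m(\Omega\setminus K_0)\le a/2$. There is $\sigma>0$ such that
\[
m\{\theta\in K':|g_\varphi(w)|\le2\sigma\}\le a/2\qquad\text{for all unit }\varphi\in\cF .
\]
Otherwise, compactness of the unit sphere would give a unit $\varphi$ with $m\{\theta\in K':|g_\varphi|\le\eta\}\ge a/2$ for all $\eta>0$. Then $g_\varphi$ would vanish on a set of positive volume, which is impossible.

Let $S_\varphi=(\Omega\setminus K)\cup\{\theta\in K:|g_\varphi(w)|<\sigma\}$. For small $\delta$, we have $m(S_\varphi^\delta\cap\Omega)\le a$ for all unit $\varphi$. Lemma \ref{lem:energy} and Proposition \ref{prop:nc}, with $\cG=\{v\,g_\varphi(w):\|\varphi\|^2\le2L_0\}$, now give ($*$).

\paragraph{Step 2: A conservation law and a bound at all scales in case (b).}
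Let $V=\frac1k\sum_j\|\theta_j\|^2$. With high probability, $V(0)\le V_0:=1+\int\|\theta\|^2d\mu$. The loss depends only on the products $e^s\theta_j$, so $\partial\cL/\partial s=\sum_j\re(\bar\theta_j^T\nabla_{\theta_j}\cL)$. Therefore $\dot V=2\dot s$, that is,
\begin{equation}\label{eq:cons}
V(t)=V(0)+2s(t).
\end{equation}
In particular, $s\ge-V_0/2$ and $\gamma\ge\gamma_0:=e^{-V_0/2}$.

We claim that there are $c,q>0$ such that, for all unit $\varphi$, all $R\ge\gamma_0$ and all $0<b<1$,
\begin{equation}\label{eq:scales}
\vol\{\|w\|\le R:\ |g_\varphi(w)|<c\,b^q\}\le b\,\vol\Ball(0,R).
\end{equation}
If $\psi$ is a polynomial, apply Lemma \ref{lem:sub}(ii) to $w\mapsto g_\varphi(Rw)$. This polynomial has bounded degree. Its maximum modulus on the unit ball is at least $\max_{\Ball(0,\gamma_0)}|g_\varphi|$, which is bounded below over unit $\varphi$.

If $\psi$ is sine or cosine, write $g_\varphi(w)=\sum_\omega c_\omega e^{iw^T\omega}$, where $\omega$ runs over the distinct vectors among $\pm x_1,\dots,\pm x_n$. Since $g_\varphi$ is odd or even, $|c_\omega|=|c_{-\omega}|$. A translation of $w$ multiplies these two coefficients by reciprocal numbers, so it cannot decrease their larger modulus. Hence the functions $w\mapsto g_\varphi(w_0+\gamma_0w)$, for $w_0\in\C^d$ and unit $\varphi$, lie in one finite-dimensional space and have norms bounded below. Cover $\Ball(0,R)$ by at most $(3R/\gamma_0)^{2d}$ balls of radius $\gamma_0$. Applying Lemma \ref{lem:sub}(ii) on each, with relative volume $3^{-2d}b$, gives \eqref{eq:scales}.

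\paragraph{Step 3: Proof of ($*$) in case (b).}
Here $m=\vol$. Put $\rho(s)=1+2\sqrt{V_0+2s}$. By \eqref{eq:cons}, at most $k/4$ neurons have $\|\theta_j\|>\rho(s)$. Apply \eqref{eq:scales} with $R=\gamma(\rho(s)+1)$, and with $b$ a small constant times $\rho(s)^{-2(d+1)}$. For a suitable $c>0$ this gives
\[
\vol\{\|\theta\|\le\rho(s)+1:\ |g_\varphi(\gamma w)|<2\sigma(s)\}\le a,\qquad \sigma(s)=c\,\rho(s)^{-2q(d+1)} .
\]
On $[0,T]$, the parameter $s$ stays in the compact interval $[-V_0/2,\sqrt{TL_0}]$. So the functions $G_t=\gamma v\,g_t(\gamma w)$ lie in a fixed locally uniformly bounded family. For the same reason, there is one $\delta>0$ for which all the sets $\{\|\theta\|\le\rho(s):|g_\varphi(\gamma w)|<\sigma(s)\}$ have $\delta$-neighborhoods of volume at most $a$.

By Lemma \ref{lem:energy} and Proposition \ref{prop:nc}, for each $t\le T$ and each unit $\varphi$, at least $\frac34k-\frac14k-\frac14k=\frac14k$ neurons satisfy $\|\theta_j\|\le\rho(s)$ and $|g_\varphi(\gamma w_j)|\ge\sigma(s)$. Thus, on $[0,T]$,
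\[
\cD\ge\frac{\gamma^2}k\sum_j|g_t(\gamma w_j)|^2\ge\tfrac12e^{2s}\sigma(s)^2E\ge c_0E,
\qquad c_0=\inf_{s\ge-V_0/2}\tfrac12e^{2s}\sigma(s)^2 .
\]
The constant $c_0$ is positive because $\sigma(s)$ decays only polynomially. It does not depend on $T$. Moreover, $|\dot s|\le\sqrt\cD\le-\dot E/\sqrt{c_0E}$ while $E>0$, and the flow is stationary if $E=0$. Hence $|s|\le s_1:=2\sqrt{L_0/c_0}$ on $[0,T]$. This proves ($*$) with $K=\{\|\theta\|\le\rho(s_1)\}$ and $\sigma=\sigma(s_1)$.

\paragraph{Step 4: From time $T$ to all times.}
Let $J$ be the set of neurons that lie in $K$ at time $T$. There is $\delta_1>0$, independent of $T$, with the following property. If $s$ and the neurons in $J$ move by at most $\delta_1$, then these neurons stay in a fixed compact subset of $\Omega$, and their values $g_\varphi(\gamma w_j)$ change by at most $\sigma/2$ for all unit $\varphi$.

Let $T'\in(T,\infty]$ be the first time one of these displacements reaches $\delta_1$. By ($*$) and \eqref{eq:diss}, we have $\cD\ge cE$ on $[0,T')$, with $c$ independent of $T$. Hence $E(t)\le E(0)e^{-ct}$ there. On $[T,T')$, each neuron in $J$ has speed at most $C\|\varphi_t\|\le Ce^{-ct/2}$. The parameter $s$ moves by at most $\int_T^{T'}\sqrt\cD\,dt\le2\sqrt{E(T)/c}$. All these displacements are therefore at most $Ce^{-cT/2}$, with $C$ independent of $T$.

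Fix $T$ so large that this bound is below $\delta_1$. Then $T'=\infty$, which proves the rate. Also $\int_0^\infty\sqrt\cD\,dt<\infty$, so the trajectory has finite length in a complete metric. It converges, and its limit has loss $\cL_\infty$. \qed

\section{Proof of Lemma \ref{lem:real}}\label{app:real}

\paragraph{Step 1: The dataset.}
The functions $\psi(x)$, $x\psi'(x)$ and $x^2\psi''(x)$ are linearly independent on $(0,1]$. Indeed, a relation with coefficients $a_0,a_1,a_2$ would force $a_0+a_1l+a_2l(l-1)=0$ for each of the infinitely many $l$ with $\psi^{(l)}(0)\ne0$. So we can choose $x_1,x_2,x_3\in(0,1]$ such that, for $\phi(w)=(\psi(wx_i))_{i\le3}$, the vectors $\phi(1),\phi'(1),\phi''(1)$ form a basis of $\R^3$. The vectors $\phi(w)$ then span $\R^3$, and three real neurons fit any real labels.

Use the inner product $\langle u,u'\rangle=\frac13\sum_iu_iu_i'$. Choose $r_*$ orthogonal to $\phi(1)$ and $\phi'(1)$, with $\langle r_*,\phi''(1)\rangle=2$. Take the labels $y=\phi(1)-r_*$, and put $\varepsilon_0=\frac12\|r_*\|^2$. Then
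\[
g_*(w):=\langle r_*,\phi(w)\rangle=(w-1)^2+O(|w-1|^3).
\]
With $\varphi=f-\phi(1)$, the residual is $f-y=\varphi+r_*$, and
\[
E:=\cL-\varepsilon_0=\tfrac12\|\varphi\|^2+\frac1k\sum_jv_j\,g_*(w_j).
\]

\paragraph{Step 2: Estimates that are uniform in the width.}
Real weights stay real. Put $u_j=w_j-1$, and suppose that $|v_j-1|,|u_j|\le\rho$ for all $j$, where $\rho<1$ is a small constant. In this box $h=\chi=1$. Define
\[
\nu=\frac1k\sum_jv_j-1,\qquad U^2=\frac1k\sum_ju_j^2,\qquad N^2=\nu^2+U^2,\qquad
\varphi_0=\nu\,\phi(1)+\Big(\frac1k\sum_jv_ju_j\Big)\phi'(1).
\]
Then $\varphi=\varphi_0+O(U^2)$ and $c|\nu|\le\|\varphi_0\|\le CN$. Hence $E=\frac12\|\varphi_0\|^2+U^2+O(\rho N^2)$. For small $\rho$, this gives $cN^2\le E\le CN^2$. In particular, $\cL\ge\varepsilon_0$ in the box.

Now vary neuron $j$ in the direction $(\nu,u_j)$. The root mean square length of this variation is $N$. The derivative of $f$ along it is $\varphi_0+O(N^2)$. The derivative of $\cL$ along it is
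\[
\langle\varphi,\varphi_0+O(N^2)\rangle+\frac1k\sum_j\big(\nu\,g_*(w_j)+v_ju_j\,g_*'(w_j)\big)=\|\varphi_0\|^2+2U^2+O(\rho N^2)\ge cN^2 .
\]
By Cauchy--Schwarz, $\cD\ge cN^2\ge cE$. Therefore $N(t)\le C\rho_0e^{-ct}$ as long as the weights stay in the box.

\paragraph{Step 3: No neuron leaves the box.}
We have $\dot u_j=-v_j\big(g_*'(w_j)+\langle\varphi,\phi'(w_j)\rangle\big)$ and $\dot v_j=-g_*(w_j)-\langle\varphi,\phi(w_j)\rangle$. Thus, for almost every $t$,
\[
\frac{d}{dt}|u_j|\le-c|u_j|+CN,\qquad |\dot v_j|\le Cu_j^2+CN .
\]
It follows that $|u_j(t)|\le C\rho_0e^{-ct}$ and $|v_j(t)-1|\le C\rho_0$. If $C\rho_0<\rho$, the box is never left.

With a gain, apply the same argument to the effective neurons $\gamma\theta_j$, and add the condition $|s|\le\rho$ to the box. Their velocities are the ones above multiplied by $\gamma^2$, plus $\dot s\,\gamma\theta_j$. The dissipation is at least $\gamma^2$ times the previous one. Finally, $|\dot s|\le C\big(\frac1k\sum_j|u_j|+\|\varphi\|\big)\le CN$. So the same estimates hold, and $|s|\le C\rho_0$. \qed

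\end{document}
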